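# The Complexity of ODRL Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pucella and Weissman gave a first-order semantics to a fragment of the rights language ODRL. They proved that queries about permissions are decidable and NP-hard, and gave an $O(|E|\,|A|^8)$ algorithm for agreements $A$ without negated policy sets in an environment $E$. They conjectured that polynomial time suffices whenever no negated policy set occurs under an exclusive disjunction. We determine the complexity of queries for their language and semantics. A class strictly larger than their tractable one can be answered with $O(N\log N)$ unit-cost operations, where $N$ is the length of the query, and this is optimal for algebraic computation trees. The conjecture is false unless P = NP: in the conjectured class, as in the whole language, entailment is coNP-complete and deciding whether the answer is "Permission granted" is DP-complete. After preprocessing the environment, the conjectured class can nevertheless be answered in time $2^{O(\sqrt{|A|})}$, and the whole language in time $2^{O(|A|)}$. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors.

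## 1 Introduction

Agreements written in the Open Digital Rights Language (ODRL) [Iannella 2002] describe who may use an asset and on what terms. A publisher can write "Alice may print the report once she has paid", or "Charlie alone may print the report". One policy can also depend on the failure of another, as in "Bob may display the report if Alice may not print it". This last construct is called a *negated policy set*. A system that enforces such agreements has to work out, for each request, what they jointly imply.

Pucella and Weissman [2006] made this problem precise by translating a representative fragment of ODRL into first-order logic. They proved that answering queries is decidable and NP-hard (their Theorem 4.1). For a set $A$ of agreements without negated policy sets, they gave an algorithm that runs in time $O(|E|\,|A|^8)$, where the environment $E$ records payments and other facts (their Theorem 4.6). They also conjectured, at the end of their Section 4.2, that queries remain tractable as long as no negated policy set occurs inside an exclusive disjunction (xor).

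We strengthen both theorems and settle the conjecture. All our results concern their language, with its three actions and unique policy identifiers, under their semantics. Let $n$ be the length of the agreements and $N$ the combined length of the agreements and the environment. Running times count operations on names and numbers at unit cost.

- A class that strictly contains their tractable fragment can be answered in time $O(N\log N)$. The class allows negated policy sets nested to any depth. For algebraic computation trees, the bound is optimal even on the original fragment.

- The conjecture is false unless P = NP. Both in the conjectured class and in the whole language, entailment of a permission or a prohibition is coNP-complete, and recognizing the answer "Permission granted" or "Permission denied" is DP-complete.

- The conjectured class can be answered in time $O(N\log N)+2^{O(\sqrt n)}$, and the whole language in time $O(N\log N)+2^{O(n)}$. Under the Exponential Time Hypothesis (ETH), the exponents cannot be lowered to $o(\sqrt n)$ and $o(n)$, respectively.

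- Assuming P ≠ NP, we characterize the hereditary restrictions on groups of users under which the conjectured class is tractable.

The conjecture fails because an exclusive right contains a prohibition. By negating two exclusive rights, an agreement can force a choice between two prohibitions. However, to aim a prohibition at one subject, the agreement has to list all the subjects it spares. This cost is the source of the square root.

We know of no earlier improvement to the bounds of Pucella and Weissman. Sistany [2016] developed a certified core policy language for access control. Bonatti, Fornara, and Harth [2025] and Salas et al. [2025] gave semantics to the later standard ODRL 2.2, in which policies are evaluated against traces or sets of events. Comparison of such policies and detection of conflicts between them are studied by Salas, Pareti, and Konstantinidis [2026] and Mustafa et al. [2026]. Those problems differ from the entailment problem considered here. Halpern and Weissman [2003; 2008] found tractable fragments of other first-order policy languages.

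Our proofs use several known techniques. We compile agreements into small circuits by combining tree contraction [Miller and Reif 1985] with offline divide and conquer in the style of Eppstein [1994]. The quasi-linear algorithm then runs the dual of Horn propagation [Dowling and Gallier 1984]. The subexponential algorithm depends on counting the intersections of a family of sets, and the estimates that we need are known in formal concept analysis [Schütt 1988; Albano and Chornomaz 2017].

Sections 2 and 3 recall the language and its semantics. Section 4 defines queries and presents the results. Section 5 discusses what they mean for the design of the language, and Section 6 concludes. The proofs of the lemmas are in Appendix A.

## 2 The ODRL Language

We use the abstract syntax of Pucella and Weissman [2006]. Below, $s$ is a subject, $a$ an asset, $id$ a policy identifier, $k$ a natural number, and $r$ a positive real.

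$$
\begin{aligned}
agr &::= \textbf{agreement for } prin \textbf{ about } a \textbf{ with } ps\\
prin &::= s \mid \{prin_1,\dots,prin_m\}\\
ps &::= prq \longrightarrow p \mid prq \longmapsto p \mid \mathsf{and}[ps_1,\dots,ps_m]\\
p &::= prq \Longrightarrow_{id} act \mid \mathsf{and}[p_1,\dots,p_m]\\
act &::= \mathsf{play}\mid \mathsf{print}\mid \mathsf{display}\\
prq &::= \mathsf{true}\mid cons\mid req\mid \mathsf{not}[cons]\mid \mathsf{not}[ps]\\
&\qquad \mid \mathsf{and}[prq_1,\dots,prq_m]\mid \mathsf{or}[prq_1,\dots,prq_m]\mid \mathsf{xor}[prq_1,\dots,prq_m]\\
cons &::= prin\mid \mathsf{count}[k]\mid prin\langle\mathsf{count}[k]\rangle\mid \mathsf{forEachMember}[prin;cons_1,\dots,cons_m]\\
req &::= \mathsf{prePay}[r]\mid \mathsf{attribution}[s]\mid \mathsf{inSeq}[req_1,\dots,req_m]\mid \mathsf{anySeq}[req_1,\dots,req_m]
\end{aligned}
$$

The categories are, in order, agreements, principals, policy sets, policies, actions, prerequisites, constraints, and requirements. Identifiers are unique: no identifier labels two occurrences of policies in the agreements under consideration. We usually omit them. We also write $p$ for $\mathsf{true}\longrightarrow p$ and $act$ for $\mathsf{true}\Longrightarrow act$.

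The principal after **for** is the *user* of the agreement. We write $subjects(prin)$ for the set of subjects occurring in $prin$, and call the set of subjects of the user the *user set*. The *members* of $\{prin_1,\dots,prin_m\}$ are the $prin_i$. The only member of a subject is that subject.

A policy set $\pi$ of the form $prq\longrightarrow p$ or $prq\longmapsto p$ is *primitive*, and in the second case it is *exclusive*. Flattening the conjunctions in $p$ gives a list of policies $prq_i\Longrightarrow_{id_i}act_i$, which we call the *policies of $\pi$*. Let $ids(\pi)$ and $acts(\pi)$ be the sets of their identifiers and their actions.

An occurrence of a policy set is *nested* if it lies inside some $\mathsf{not}[ps]$, and *top-level* otherwise. For an agreement $agr$, define

$$
\begin{aligned}
\mathcal B(agr)&=\{acts(\pi):\pi\text{ is a nested exclusive policy set of }agr\},\\
top(agr)&=\textstyle\bigcup\{acts(\pi):\pi\text{ is a top-level exclusive policy set of }agr\}.
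\end{aligned}
$$

An agreement is *xor-safe* if no $\mathsf{not}[ps]$ occurs inside an argument of $\mathsf{xor}$. It is *chained* if $\mathcal B(agr)$ is totally ordered by inclusion. An agreement without negated policy sets has both properties.

**Example 2.1.** Consider the agreements

> **agreement for** $\{Alice,Bob\}$ **about** *report* **with** $\mathsf{not}[Alice\Longrightarrow\mathsf{print}]\longrightarrow(Bob\Longrightarrow\mathsf{display})$,
>
> **agreement for** *Charlie* **about** *report* **with** $\mathsf{true}\longmapsto\mathsf{print}$.

Both are xor-safe and chained. The second forbids Alice to print, so the first lets Bob display. The agreements are consistent, and neither implies Bob's permission by itself. ∎

**Example 2.2.** Now consider

> **agreement for** *Alice* **about** *film* **with** $\mathsf{and}[\mathsf{not}[\mathsf{true}\longmapsto\mathsf{play}],\mathsf{not}[\mathsf{true}\longmapsto\mathsf{print}]]\longrightarrow\mathsf{display}$,
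>
> **agreement for** *Bob* **about** *film* **with** $\mathsf{true}\longmapsto\mathsf{display}$.

The first agreement is xor-safe but not chained. Since Alice may not display the film, she must hold the exclusive right to play it or the exclusive right to print it. Thus Bob can consistently be allowed either of these actions, but not both. ∎

## 3 The First-Order Semantics

We recall the translation of Pucella and Weissman, up to logical equivalence. Fix an agreement with user $prin_u$, user set $U$, and asset $b$. For a finite set $V$ of subjects, $x\in V$ abbreviates $\bigvee_{v\in V}x=v$. For a set $B$ of actions, let

$$
Only_{U,b}(B)=\bigwedge_{\alpha\in B}\forall x\,\big(x\notin U\Rightarrow\neg\mathbf{Permitted}(x,\alpha,b)\big).
$$

For a primitive policy set $\pi$ with prerequisite $prq$ and policies $prq_i\Longrightarrow_{id_i}act_i$, let

$$
Grant(\pi)=\forall x\Big(\big(x\in U\wedge[\![prq]\!]_x^{ids(\pi),prin_u}\big)\Rightarrow\bigwedge_i\big([\![prq_i]\!]_x^{\{id_i\},prin_u}\Rightarrow\mathbf{Permitted}(x,act_i,b)\big)\Big).
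$$

The translation $[\![\pi]\!]$ is $Grant(\pi)\wedge Only_{U,b}(acts(\pi))$ if $\pi$ is exclusive, and $Grant(\pi)$ otherwise. Conjunctions of policy sets become conjunctions of formulas, and $[\![agr]\!]$ is the translation of the agreement's policy set.

The formula $[\![prq]\!]_x^{I,g}$ has as parameters a set $I$ of identifiers and a principal $g$. Write

$$
total(g,I)=\sum_{v\in subjects(g)}\ \sum_{id\in I}count(v,id).
$$

The cases are as follows.

- The prerequisites $\mathsf{true}$, $\mathsf{and}$, $\mathsf{or}$, and $\mathsf{not}[cons]$ have their Boolean meanings, and $\mathsf{xor}$ holds when exactly one argument does.
- The prerequisite $\mathsf{not}[ps]$ becomes $\neg[\![ps]\!]$, where $ps$ is translated with the user and asset of the enclosing agreement. This formula has no free variables.
- The constraint $prin$ becomes $x\in subjects(prin)$.
- The constraint $\mathsf{count}[k]$ becomes $total(g,I)<k$, and $prin\langle\mathsf{count}[k]\rangle$ becomes $total(prin,I)<k$.
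- The constraint $\mathsf{forEachMember}[prin;cons_1,\dots,cons_m]$ becomes the conjunction of $[\![cons_i]\!]_x^{I,g'}$ over all $i$ and all members $g'$ of $prin$.
- A requirement $req$ becomes $[\![req]\!]^I_{0,\infty}$, defined next.

For times $t$ and $t'$,

$$
\begin{aligned}
[\![\mathsf{prePay}[r]]\!]^I_{t,t'}&=\exists t''\,(t\le t''<t'\wedge\mathbf{Paid}(r,I,t'')),\\
[\![\mathsf{attribution}[s]]\!]^I_{t,t'}&=\exists t''\,(t\le t''<t'\wedge\mathbf{Attributed}(s,t'')),\\
[\![\mathsf{anySeq}[req_1,\dots,req_m]]\!]^I_{t,t'}&=\textstyle\bigwedge_i[\![req_i]\!]^I_{t,t'},\\
[\![\mathsf{inSeq}[req_1,\dots,req_m]]\!]^I_{t,t'}&=\exists t_2\dots\exists t_m\,\big(t_1<\dots<t_{m+1}\wedge\textstyle\bigwedge_i[\![req_i]\!]^I_{t_i,t_{i+1}}\big),
\end{aligned}
$$

where $t_1=t$ and $t_{m+1}=t'$. Times are nonnegative reals or $\infty$.

## 4 Queries

### 4.1 Formal Definition

An *environment* $E$ is a conjunction of ground facts $\mathbf{Paid}(r,I,t)$, $\mathbf{Attributed}(s,t)$, and $count(s,id)=k$. It is *consistent* if it does not give two different values to one count. In an *$E$-relevant* model, distinct names denote distinct objects, arithmetic is standard, the payments and attributions are exactly those listed in $E$, and each count has its listed value, or $0$ if none is listed. An inconsistent environment has no relevant models. A formula is *$E$-valid* if all $E$-relevant models satisfy it.

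A *query* is a tuple $q=(A,s,act,a,E)$, where $A$ is a finite set of agreements. Its answer is determined by the formulas

$$
f_q^+=\bigwedge_{agr\in A}[\![agr]\!]\Rightarrow\mathbf{Permitted}(s,act,a),\qquad
f_q^-=\bigwedge_{agr\in A}[\![agr]\!]\Rightarrow\neg\mathbf{Permitted}(s,act,a).
$$

The answer is "Permission granted" if only $f_q^+$ is $E$-valid, "Permission denied" if only $f_q^-$ is, "Query inconsistent" if both are, and "Permission unregulated" if neither is.

A consistent environment fixes everything except $\mathbf{Permitted}$. We therefore identify a relevant model with its set $P$ of permitted triples (subject, action, asset), and call $P$ a *model of $A$* if it satisfies every agreement in $A$. Write $\omega=(s,act,a)$. Then $f_q^+$ is $E$-valid exactly when no model of $A$ omits $\omega$, and $f_q^-$ is $E$-valid exactly when no model of $A$ contains $\omega$.

As in [Pucella and Weissman 2006], $|A|$ and $|E|$ are lengths in symbols. Put $n=\max(2,|A|)$ and $N=n+|E|$. Running times refer to a random-access machine that compares names, and adds and compares numbers, at unit cost. In statements about complexity classes, numbers are rationals written in binary. The set of all subjects is either infinite, or finite with its size given as part of the input.

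### 4.2 Complexity

We consider four classes of queries, $\mathcal Q_1\subsetneq\mathcal Q_2\subsetneq\mathcal Q_3\subsetneq\mathcal Q$:

- in $\mathcal Q_1$, no agreement contains a negated policy set;
- in $\mathcal Q_2$, every agreement is xor-safe and chained;
- in $\mathcal Q_3$, every agreement is xor-safe;
- $\mathcal Q$ contains all queries.

The class $\mathcal Q_1$ is the tractable fragment of Pucella and Weissman, and $\mathcal Q_3$ is the class in their conjecture.

Recall that DP consists of the intersections of a language in NP with a language in coNP. ETH asserts that, for some $\delta>0$, 3-satisfiability on $m$ variables cannot be decided in time $O(2^{\delta m})$. Our main result is the following.

**Theorem 4.1.**

*(a) Queries in $\mathcal Q_2$ can be answered in time $O(N\log N)$. Algebraic computation trees, with payment amounts as real inputs, require depth $\Omega(N\log N)$ already on $\mathcal Q_1$.*

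*(b) Queries in $\mathcal Q_3$ can be answered in time $O(N\log N)+2^{O(\sqrt n)}$. Under ETH, they cannot be answered in time $2^{o(\sqrt n)}N^{O(1)}$.*

*(c) Queries in $\mathcal Q$ can be answered in time $O(N\log N)+2^{O(n)}$. Under ETH, they cannot be answered in time $2^{o(n)}N^{O(1)}$.*

*(d) On each of $\mathcal Q_3$ and $\mathcal Q$, the following problems are complete for the indicated classes under polynomial-time many-one reductions.*

| Problem | Class |
|---|---|
| Is $f_q^+$ $E$-valid? | coNP |
| Is $f_q^-$ $E$-valid? | coNP |
| Is the answer "Query inconsistent"? | coNP |
| Is the answer "Permission unregulated"? | NP |
| Is the answer "Permission granted"? | DP |
| Is the answer "Permission denied"? | DP |

The coNP-hardness of the first problem on $\mathcal Q$ is due to Pucella and Weissman, whose reduction sends satisfiable formulas to queries for which $f_q^+$ is not valid.

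We build up to the proof through five lemmas. All the algorithms begin by compiling the agreements into circuits. Expanding the quantifiers directly can take space exponential in the nesting depth. Even with shared subformulas, making one copy of each prerequisite per subject can take quadratic space. The first lemma avoids both costs.

**Lemma 4.2.** *In time $O(N\log N)$ we can decide whether $E$ is consistent and, if it is, construct a Boolean circuit $C_{agr}$ for each $agr\in A$. If $agr$ has user set $U$ and asset $b$, then $C_{agr}$ has an input $y_{u,\alpha}$ for each $u\in U$ and action $\alpha$, and an input $z_B$ for each $B\in\mathcal B(agr)$. Moreover:*

*(a) The circuits have fan-in at most two and total size $O(n\log n)$.*

*(b) A set $P$ satisfies $[\![agr]\!]$ if and only if it satisfies $Only_{U,b}(top(agr))$ and $C_{agr}$ outputs true when each $y_{u,\alpha}$ is the truth value of $(u,\alpha,b)\in P$ and each $z_B$ is the truth value of $Only_{U,b}(B)$ in $P$.*

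*(c) If $agr$ is xor-safe, then $C_{agr}$ is monotone, that is, it uses only $\wedge$, $\vee$, and constants.*

*Proof.* See Appendix A. ∎

Next we restrict attention to small models. Let $b$ range over $a$ and the assets of the agreements in $A$. Let $\mathcal U_b$ be the family of user sets of the agreements about $b$. Let $S_b$ consist of $s$, the subjects in the sets of $\mathcal U_b$, and one further subject if there is any. Put

$$
W=\bigcup_b S_b\times\{\mathsf{play},\mathsf{print},\mathsf{display}\}\times\{b\}.
$$

Then $W$ has $O(n)$ elements.

**Lemma 4.3.** *Suppose that $E$ is consistent. For every model $P$ of $A$ there is a model $P'\subseteq W$ of $A$ such that $\omega\in P'$ if and only if $\omega\in P$.*

*Proof.* See Appendix A. ∎

The algorithm of Pucella and Weissman uses the fact that a permission implied by consistent agreements in $\mathcal Q_1$ is implied by one of them. Example 2.1 shows that this fails in $\mathcal Q_2$. We use largest models instead.

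**Lemma 4.4.** *Suppose that $q\in\mathcal Q_2$, that $E$ is consistent, and that $W'\subseteq W$. If $A$ has a model contained in $W'$, then one such model contains all the others. In time $O(N\log N)$ we can find it or determine that there is none.*

*Proof.* See Appendix A. ∎

By Example 2.2, there need not be a largest model in $\mathcal Q_3$. It still suffices to examine a short list of candidates. Let $\mathcal L_b$ be the family of intersections of subfamilies of $\mathcal U_b$, where the empty subfamily has intersection $S_b$. Let $\lambda$ be the largest cardinality of any $\mathcal L_b$.

**Lemma 4.5.** *A query in $\mathcal Q_3$ can be answered in time $O(N\log N)+\lambda^3n^{O(1)}$. Moreover, $\lambda\le(n+1)2^{\sqrt n}$.*

*Proof.* See Appendix A. ∎

For the lower bounds, let $\theta$ be a nonempty CNF formula whose variables are among $X_1,\dots,X_m$. Fix subjects $v_1,\dots,v_m$, an action $\alpha$, and an asset $a$. A set $P$ *induces* the assignment that makes $X_i$ true exactly when $(v_i,\alpha,a)\in P$. We say that $A$ *encodes* $\theta$ if, in the empty environment, the assignments induced by the models of $A$ are exactly those that satisfy $\theta$.

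**Lemma 4.6.** *An encoding $A$ of $\theta$ by agreements about $a$ can be constructed in polynomial time in each of the following forms.*

*(a) Given any two sets $B,B'$ of actions that are incomparable under inclusion, with $\alpha\in B\setminus B'$, we can arrange that $A$ contains no $\mathsf{xor}$, that $\mathcal B(agr)\subseteq\{B,B'\}$ for all $agr\in A$, and that $|A|=O(m^2+|\theta|)$. The user sets are a set $S$ of $m+1$ subjects and the sets $S\setminus\{v\}$ for $v\in S$.*

*(b) We can arrange that $A$ has two agreements, mentions one action, has no nested exclusive policy set, and satisfies $|A|=O(m+|\theta|)$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.1.* If $E$ is inconsistent, so is the query, and Lemma 4.2 detects this. For the algorithms we may therefore assume that $E$ is consistent. By Lemma 4.3, we need only consider models contained in $W$.

*Upper bounds.* For (a), apply Lemma 4.4 to $W$ and to $W\setminus\{\omega\}$. Some model contains $\omega$ exactly when the first run returns a model containing $\omega$. Some model omits $\omega$ exactly when the second run returns a model. These two facts determine the answer. The bound in (b) follows from Lemma 4.5. For (c), test all $2^{O(n)}$ subsets of $W$ using Lemma 4.2.

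*Membership in (d).* A model $P\subseteq W$ that omits $\omega$ certifies that $f_q^+$ is not valid, and one that contains $\omega$ certifies that $f_q^-$ is not valid. Lemma 4.2 checks a certificate in polynomial time. This remains true for binary inputs, since that algorithm only compares input numbers and sums of listed counts. Both validity problems are thus in coNP. The other four memberships follow from the definition of the answers.

*Hardness in (d).* Use Lemma 4.6(a) with $B=\{\mathsf{print}\}$ and $B'=\{\mathsf{play}\}$, which gives queries in $\mathcal Q_3$. Given a 3-CNF formula $\varphi$, let $X$ be a variable that does not occur in it. Encode $\varphi$ over its own variables together with $X$, and let $\omega$ be the triple corresponding to $X$. If $\varphi$ is unsatisfiable, both $f_q^+$ and $f_q^-$ are valid. If it is satisfiable, neither is. This proves hardness for the first four problems.

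Deciding, for 3-CNF formulas $\varphi$ and $\psi$, whether $\varphi$ is satisfiable and $\psi$ is not is DP-complete [Papadimitriou and Yannakakis 1984]. Rename variables so that the two formulas share none, take a new variable $X$, and encode

$$
\theta=\varphi\wedge\bigwedge_{K\text{ a clause of }\psi}(K\vee X).
$$

Again let $\omega$ correspond to $X$. Some model contains $\omega$ exactly when $\varphi$ is satisfiable. Some model omits $\omega$ exactly when both formulas are. So the answer is "Permission granted" exactly when $\varphi$ is satisfiable and $\psi$ is not. Replacing $X$ by $\neg X$ in $\theta$ gives the result for "Permission denied".

*Lower bounds in (b) and (c).* ETH implies that 3-satisfiability with $m$ variables and $c$ clauses cannot be decided in time $2^{o(m+c)}$ [Impagliazzo, Paturi, and Zane 2001]. The first reduction above has an empty environment. It gives $n=O((m+c)^2)$ with Lemma 4.6(a), and $n=O(m+c)$ with Lemma 4.6(b). Both bounds follow.

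*Lower bound in (a).* Take the single agreement

$$
\textbf{agreement for } s\textbf{ about } a\textbf{ with }\mathsf{and}[\mathsf{prePay}[1],\dots,\mathsf{prePay}[m]]\Longrightarrow_{id}\mathsf{print}
$$

and the environment $\bigwedge_{i=1}^m\mathbf{Paid}(r_i,\{id\},0)$, so that $N=\Theta(m)$. Permission for $s$ to print $a$ is granted exactly when $(r_1,\dots,r_m)$ is a permutation of $(1,\dots,m)$. After $m$ initial tests for positivity, a tree answering this query therefore decides a subset of $\mathbb R^m$ with $m!$ connected components. Ben-Or [1983] proved that an algebraic computation tree deciding a subset of $\mathbb R^m$ with $M$ components has depth at least $c_1\log M-c_2m$, for absolute constants $c_1,c_2>0$. The depth is therefore $\Omega(N\log N)$. ∎

The hard instances in $\mathcal Q_3$ have user sets that overlap in a particular pattern, and this pattern is unavoidable. Call a class $\mathcal G$ of finite families of finite sets of subjects *hereditary* if it is closed under renaming subjects, removing a set, and removing a subject from all sets. For $d\ge2$, let $\mathcal K_d$ be the family of all $(d-1)$-element subsets of a $d$-element set. Let $\mathcal Q_3(\mathcal G)$ consist of the queries in $\mathcal Q_3$ for which every $\mathcal U_b$ belongs to $\mathcal G$.

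**Theorem 4.7.** *Let $\mathcal G$ be hereditary. If $\mathcal K_d\notin\mathcal G$ for some $d\ge2$, then queries in $\mathcal Q_3(\mathcal G)$ can be answered in time $O(N\log N)+n^{O(d)}$. Otherwise, the ETH lower bound of Theorem 4.1(b) and all the hardness results of Theorem 4.1(d) hold for $\mathcal Q_3(\mathcal G)$.*

*Proof.* Suppose that $\mathcal K_d\notin\mathcal G$. We bound $\lambda$ by a standard argument; see [Albano and Chornomaz 2017], where $\mathcal K_d$ appears as a *contranominal scale*. Write a member of $\mathcal L_b$ as the intersection of a minimal subfamily $U_1,\dots,U_j$ of $\mathcal U_b$, and suppose that $j\ge d$. By minimality, for each $i$ some subject $u_i$ lies outside $U_i$ and inside all the other sets of the subfamily. The $u_i$ are distinct. Keeping only $U_1,\dots,U_d$ and $u_1,\dots,u_d$ gives a copy of $\mathcal K_d$ in $\mathcal G$, a contradiction. Hence $j<d$ and $\lambda\le(n+1)^{d-1}$. Now apply Lemma 4.5.

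Suppose instead that $\mathcal G$ contains every $\mathcal K_d$. The family of user sets in Lemma 4.6(a) is obtained from $\mathcal K_{m+2}$ by removing one subject from all sets. So our reductions to $\mathcal Q_3$ produce queries in $\mathcal Q_3(\mathcal G)$. ∎

## 5 Discussion: Keeping ODRL Tractable

Negated policy sets need not be removed from the language to make queries fast. It is enough that each agreement be xor-safe and chained. Both conditions are syntactic and concern one agreement at a time, so they can be checked when the agreement is written. Different agreements may use different chains, and top-level exclusive rights are unrestricted.

Unless P = NP, neither condition can be dropped. By Lemma 4.6(b), allowing negated policy sets under $\mathsf{xor}$ gives hardness with a single action and no nested exclusive policy sets. By Lemma 4.6(a), allowing any one incomparable pair of action sets in $\mathcal B(agr)$ gives hardness without $\mathsf{xor}$.

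An application can dispense with the chain condition if its groups are simple. If any two user sets are disjoint or comparable, as with the units of an organizational hierarchy, then $\mathcal K_3$ is excluded. If user sets have at most $w$ subjects, for a fixed $w$, then $\mathcal K_{w+2}$ is excluded. In both cases Theorem 4.7 shows that xor-safety alone gives polynomial time, as Pucella and Weissman expected.

## 6 Conclusion

For the language and semantics of Pucella and Weissman, we have replaced the $O(|E|\,|A|^8)$ bound by $O(N\log N)$ on a larger class of queries, and have classified the complexity of each possible answer in the whole language. The class that they conjectured to be tractable is intractable unless P = NP, although it admits a subexponential algorithm. These results depend on their reading of a negated policy set as a logical negation. Other readings, and the semantics proposed for ODRL 2.2, would need a separate analysis.

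## A Proofs

We begin by sorting all names in the query and replacing them by integers of magnitude $O(N)$. Sorting the count facts removes duplicates and reveals whether $E$ is consistent. This takes time $O(N\log N)$. From now on, assume that $E$ is consistent.

A *scope* is a set $\{id\}$ for a policy in $A$, or a set $ids(\pi)$ for a primitive policy set in $A$. These are the only sets $I$ that the translation uses. Because identifiers are unique, each identifier lies in at most two scopes, and each scope belongs to one agreement.

Three auxiliary results lead to Lemma 4.2.

**Lemma A.1.** *The truth values of all requirements that occur as prerequisites in $A$ can be computed in total time $O(N\log N)$.*

*Proof.* Discard facts with time $\infty$, since they cannot satisfy a requirement. Call the times of the remaining payments and attributions *event times*. For finite $t\ge0$, let $t^-$ be the last event time strictly before $t$, or $-1$ if there is none.

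Fix a scope $I$. For $\tau\in[-1,\infty]$, define $e(req,\tau)$ as follows.

- For a payment or attribution, it is the least time greater than $\tau$ of a matching fact, or $\infty$ if there is none.
- For $\mathsf{anySeq}[req_1,\dots,req_m]$, it is $\max_i e(req_i,\tau)$.
- For $\mathsf{inSeq}[req_1,\dots,req_m]$, it is $\tau_m$, where $\tau_0=\tau$ and $\tau_i=e(req_i,\tau_{i-1})$.

(Pucella and Weissman also evaluate requirements greedily.) By induction, $e$ is nondecreasing in $\tau$, and its value is either $\infty$ or an event time greater than $\tau$. We claim that, for finite $t\geq 0$,

$$
[\![req]\!]^I_{t,t'}\text{ holds}\quad\text{if and only if}\quad e(req,t^-)<t'.
$$

We argue by induction on $req$. An event time exceeds $t^-$ exactly when it is at least $t$, which gives the base cases. The case of $\mathsf{anySeq}$ is immediate. For $\mathsf{inSeq}$, put $\tau_0=t^-$, $t_1=t$, and $t_{m+1}=t'$.

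Suppose that $t_2,\dots,t_m$ witness the formula. We show that $\tau_{i-1}\le t_i^-$ for $1\le i\le m$. This holds for $i=1$. If it holds for $i$, then

$$
\tau_i\le e(req_i,t_i^-)<t_{i+1}.
$$

Thus $\tau_i$ is an event time, and $\tau_i\le t_{i+1}^-$ when $i<m$. For $i=m$, the display gives $\tau_m<t'$.

Conversely, suppose that $\tau_m<t'$. Then $\tau_1<\dots<\tau_m$ are event times and $t\le\tau_1$. For $1\le i<m$, let $t_{i+1}$ be the first event time after $\tau_i$. Then $t_{i+1}^-=\tau_i$ and $t_{i+1}\le\tau_{i+1}$. It follows that $t_1<\dots<t_{m+1}$ and that $e(req_i,t_i^-)=\tau_i<t_{i+1}$ for all $i$. By the induction hypothesis, these times witness the formula. This proves the claim.

It remains to compute $e(req,-1)$ quickly. For each fact $\mathbf{Paid}(r,I,t)$, sort $I$ and compare it with the at most two scopes containing its first element, comparing cardinalities first. Discard the fact if $I$ is not a scope. Then sort the payments by amount, scope, and time, and the attributions by subject and time. All this takes time $O(N\log N)$. The recursion for $e$ visits each node of a requirement once and makes one binary search at each leaf. ∎

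For a primitive policy set $\pi$, call the maximal primitive policy sets properly inside it its *children*. Let $\ell_\pi$ be the length of $\pi$ when each child is counted as one symbol. Summing over all occurrences in $A$ gives $\sum_\pi\ell_\pi=O(n)$.

**Lemma A.2.** *In total time $O(N\log N)$ we can do the following for all primitive policy sets $\pi$ in $A$. The translations of the prerequisites of $\pi$ and of its policies are replaced by formulas of total size $O(\ell_\pi)$ that are equivalent to them in all $E$-relevant models. These formulas are built with $\neg$, $\wedge$, $\vee$, and $\mathsf{xor}$ from constants, tests $x=u$, and atoms $[\![\pi']\!]$ for the children $\pi'$ of $\pi$. Each such atom lies under exactly one negation and, if the agreement is xor-safe, under no $\mathsf{xor}$.*

*Proof.* Keep the Boolean connectives. Write each $\mathsf{not}[ps]$ as the negation of a conjunction of children, and each constraint $prin$ as a disjunction of tests. Replace requirements by constants using Lemma A.1. Constraints and requirements contain no policy sets, so the last assertion of the lemma holds. It remains to treat counts and $\mathsf{forEachMember}$.

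For a subject $v$ and a scope $I$, put $c(v,I)=\sum_{id\in I}count(v,id)$. Each count fact contributes to at most two of these sums. We can therefore store all the nonzero sums in a search tree in time $O(N\log N)$. Within the same bound we compute, for each scope $I$, the value $total(prin_u,I)$ for the user $prin_u$ of its agreement: each stored sum needs one membership test in a user set.

A constraint $\mathsf{count}[k]$ outside $\mathsf{forEachMember}$ now takes one comparison. A constraint $prin\langle\mathsf{count}[k]\rangle$ takes time $O(|prin|\log N)$, by summing $c(v,I)$ over the distinct subjects $v$ of $prin$.

Finally, consider $\mathsf{forEachMember}[prin;cons_1,\dots,cons_m]$. If $prin$ has no members, the constraint is true. Otherwise compute the maximum $M$ of $total(g,I)$ over the members $g$ of $prin$, in time $O(|prin|\log N)$. Replace each $cons_i$ of the form $\mathsf{count}[k]$ by the truth value of $M<k$. The translation of any other form of constraint does not depend on the parameter $g$, so we process each remaining $cons_i$ once, recursively. Then take the conjunction. Each symbol is charged $O(\log N)$ time and $O(1)$ output size. ∎

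The next lemma evaluates a formula at all subjects at once.

**Lemma A.3.** *Let $F(x)$ be a formula of size at most $\ell$, where $\ell\ge2$, built with $\neg$, $\wedge$, $\vee$, and $\mathsf{xor}$ from constants, tests $x=u$ and $x\ne u$, and gates of a circuit. Let $T$ be the set of subjects in the tests, and let $*$ stand for a subject outside $T$. In time $O(\ell\log\ell)$ we can add gates of fan-in at most two that compute $F(u)$ for every $u\in T\cup\{*\}$. If the only connectives in $F$ are $\wedge$ and $\vee$, then the new gates are $\wedge$, $\vee$, and constants.*

*Proof.* Let $D=\{0,1\}$ if the only connectives are $\wedge$ and $\vee$, and $D=\{0,1,2\}$ otherwise. A *term* is a full binary tree in which each inner node has a commutative operation on $D$, and every node has a function $D\to D$ that is applied to its result.

We convert $F$ to a term of size $O(\ell)$. Conjunction and disjunction become $\min$ and $\max$, and negation is absorbed into the unary functions. For $\mathsf{xor}$, combine the arguments with the operation $(i,j)\mapsto\min(i+j,2)$, and then map $1$ to $1$ and the other values to $0$.

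Suppose that we keep $k\ge1$ leaves of a term and are given values for the others. We can *prune* the term from the bottom up.

- A node with no kept leaf below it is replaced by its value.
- Suppose that a node has operation $\circ$ and function $f$, that one child has been replaced by a value $c$, and that the other has been replaced by a term whose root has function $g$. Replace the node by that term, changing $g$ to $z\mapsto f(g(z)\circ c)$.
- All other nodes are retained.

The result has $2k-1$ nodes and computes the same function of the kept leaves.

We carry out pruning symbolically. A value is represented by two gates, or by one if $D=\{0,1\}$. A unary function is represented by the table of its values. Applying an operation to two values, or a table to a value, is a fixed Boolean function of boundedly many gates. So pruning or evaluating a term takes constant time, and adds a constant number of gates, per node.

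When $D=\{0,1\}$, every table represents a composition of the identity and maps $z\mapsto z\wedge c$ and $z\mapsto z\vee c$. Hence $f(0)\le f(1)$ under every input to the circuit, and we can apply a table by the formula $f(z)=f(0)\vee(z\wedge f(1))$. No negations are needed.

Compute $F(*)$ by direct evaluation. If $T$ is nonempty, call the following procedure on $J=T$ and the term pruned to its tests. The procedure receives a nonempty set $J\subseteq T$ and a term that agrees with $F$ on $J$ and whose leaves are the occurrences of tests naming subjects in $J$. If $J=\{u\}$, it evaluates the term at $u$. Otherwise it splits $J$ into two halves. For each half, the tests naming subjects in the other half have known constant values. The procedure prunes those tests and recurses on that half.

The recursion has depth $O(\log\ell)$. The sets $J$ at any one depth are disjoint, so the terms at that depth have $O(\ell)$ nodes in total. The bound follows. ∎

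**Proof of Lemma 4.2.** Apply Lemma A.2, and fix an agreement with user set $U$ and asset $b$. Order $U$. For each action $\alpha$, build a balanced binary tree of $\wedge$-gates over the inputs $y_{u,\alpha}$. The conjunction of these inputs over any interval of $U$ can then be formed from $O(\log n)$ nodes of the tree, in time $O(\log n)$.

We process the primitive policy sets of the agreement, children first. For each we construct a gate computing $Grant(\pi)$, and for each nested one also a gate computing $[\![\pi]\!]$, under the interpretation of the inputs in (b).

Let $F(x)$ and $F_i(x)$ be the formulas that Lemma A.2 gives for the prerequisites of $\pi$ and of its policies, with each child replaced by its gate. For each action $\alpha$, put

$$
H_\alpha(x)=\neg\Big(F(x)\wedge\bigvee_{i:\,act_i=\alpha}F_i(x)\Big).
$$

This formula has size $O(\ell_\pi)$. If $T_\alpha$ is the set of subjects that it tests, then $Grant(\pi)$ is equivalent to

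$$
\bigwedge_\alpha\Big[\bigwedge_{u\in U\cap T_\alpha}\big(H_\alpha(u)\vee y_{u,\alpha}\big)\ \wedge\ \Big(H_\alpha(*)\vee\bigwedge_{u\in U\setminus T_\alpha}y_{u,\alpha}\Big)\Big].\tag{1}
$$

Lemma A.3 supplies gates for the values of $H_\alpha$. The set $U\setminus T_\alpha$ is a union of $O(\ell_\pi)$ intervals of $U$, which we find by locating the elements of $T_\alpha$ in $U$. So (1) can be built in time $O(\ell_\pi\log n)$. For nested $\pi$, the gate for $[\![\pi]\!]$ is (1), conjoined with $z_{acts(\pi)}$ if $\pi$ is exclusive.

The output of $C_{agr}$ is the conjunction of the gates for $Grant(\pi)$ over the top-level $\pi$. The only conjuncts of $[\![agr]\!]$ that this omits are those of $Only_{U,b}(top(agr))$, which proves (b). Summing over all policy sets and user sets gives (a) and the time bound.

For (c), suppose that the agreement is xor-safe. We rewrite each $H_\alpha$ before using it in (1). Let $G$ be a maximal subformula of $H_\alpha$ that contains no gate. Apply Lemma A.3 to $G$ in a separate circuit without inputs, and evaluate that circuit. This gives the truth value $G(*)$ and the set $Y$ of tested subjects $u$ with $G(u)\ne G(*)$. Replace $G$ by $\bigvee_{u\in Y}x=u$ if $G(*)$ is false, and by $\bigwedge_{u\in Y}x\ne u$ if it is true.

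The subformulas $G$ are disjoint, so this takes time $O(\ell_\pi\log n)$ and leaves an equivalent formula of size $O(\ell_\pi)$. By Lemma A.2, no $\mathsf{xor}$ remains, and every gate lies under exactly two negations. Pushing the negations to the leaves cancels them at the gates, and elsewhere absorbs them into tests and constants. The only connectives are now $\wedge$ and $\vee$. By the last part of Lemma A.3, the circuit for (1) is monotone. ∎

**Proof of Lemma 4.3.** For each asset $b$, let $S_b^0$ consist of $s$ and the subjects in the sets of $\mathcal U_b$. Let $P'$ agree with $P$ on the triples $(u,\alpha,b)$ with $u\in S_b^0$. If $S_b$ has a further subject $w$, put $(w,\alpha,b)$ in $P'$ exactly when $(u,\alpha,b)\in P$ for some $u\notin S_b^0$. Put nothing else in $P'$.

This preserves membership of $\omega$, the value of every input $y_{u,\alpha}$, and the truth of every sentence $Only_{U,b}(B)$ with $U\in\mathcal U_b$. By Lemma 4.2(b), $P'$ is a model of $A$. ∎

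In the next two proofs we write $P_{\alpha,b}=\{u:(u,\alpha,b)\in P\}$. Thus $Only_{U,b}(B)$ says that $P_{\alpha,b}\subseteq U$ for all $\alpha\in B$.

**Proof of Lemma 4.4.** Consider an agreement with user set $U$ and asset $b$. List $\mathcal B(agr)$ as $B_1\subsetneq\dots\subsetneq B_k$, where $0\le k\le3$. For $0\le j\le k$, let $C^j$ be a copy of $C_{agr}$ with $z_{B_1},\dots,z_{B_j}$ set to true and the other $z$-inputs set to false. Each $C^j$ is a monotone function of $P$, and $C^0\le\dots\le C^k$.

We claim that $[\![agr]\!]$ is equivalent to

$$
Only_{U,b}(top(agr))\ \wedge\ C^k\ \wedge\ \bigwedge_{j<k}\big(C^j\vee Only_{U,b}(B_{j+1})\big).\tag{2}
$$

Indeed, since the $B_j$ form a chain, for any $P$ there is an $i\geq 0$ such that $Only_{U,b}(B_j)$ holds exactly for $1\le j\le i$. Then $C_{agr}$ has the value $C^i$. The part of (2) after its first conjunct has the value $C^i\wedge\dots\wedge C^k$, which is also $C^i$. The claim follows from Lemma 4.2(b).

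To *enforce* a set $B$ for this agreement is to replace $P_{\alpha,b}$ by $P_{\alpha,b}\cap U$ for each $\alpha\in B$. The algorithm is as follows.

1. Set $P=W'$, and enforce $top(agr)$ for every agreement.
2. While some agreement has an untreated index $j<k$ with $C^j(P)$ false, enforce $B_{j+1}$ for that agreement and mark the index as treated.
3. If $C^k(P)$ is false for some agreement, report that there is no model. Otherwise return $P$.

Every model $P^*\subseteq W'$ stays contained in $P$ throughout. This is clear for step 1. In step 2, if $P^*\subseteq P$ and $C^j(P)$ is false, then $C^j(P^*)$ is false by monotonicity. By (2), $P^*$ satisfies $Only_{U,b}(B_{j+1})$, so none of its triples is removed.

It follows by monotonicity that a report of failure in step 3 is correct. Suppose instead that $P$ is returned. An enforced sentence $Only_{U,b}(B)$ stays true as $P$ shrinks, and every untreated index $j<k$ has $C^j(P)$ true. Hence $P$ satisfies (2) for every agreement, and it is the largest model contained in $W'$.

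For the running time, link each triple to the circuit inputs that read it, and evaluate all the circuits once. When a triple is removed, propagate the change forward, re-evaluating a gate whenever one of its inputs changes. Keep the untreated indices with false outputs in a queue. Since the circuits are monotone, each gate changes at most once, so the total cost is $O(n\log n)$.

Store each $P_{\alpha,b}$ as a list. To intersect it with $U$, mark the elements of $U$, scan the list, and remove the marks. Each scanned element is either removed for good or belongs to $U$. Each agreement causes at most four enforcements, so enforcement costs $O(n)$ in all. Together with Lemma 4.2, this gives time $O(N\log N)$. ∎

**Proof of Lemma 4.5.** For $P\subseteq W$, define $\overline P\subseteq W$ by letting $\overline P_{\alpha,b}$ be the intersection of all $U\in\mathcal U_b$ that contain $P_{\alpha,b}$, or $S_b$ if there are none. Then $P\subseteq\overline P$ and $\overline P_{\alpha,b}\in\mathcal L_b$. For each $U\in\mathcal U_b$,

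$$
P_{\alpha,b}\subseteq U\quad\text{if and only if}\quad\overline P_{\alpha,b}\subseteq U.
$$

Suppose that $P$ is a model of $A$ and that $P\subseteq P'\subseteq\overline P$. Passing from $P$ to $P'$ preserves the truth value of every sentence $Only_{U,b}(B)$ with $U\in\mathcal U_b$, and can only change inputs $y_{u,\alpha}$ from false to true. By Lemma 4.2(b) and (c), $P'$ is a model. In particular, $\overline P$ is a model, and if $\omega\notin P$ then so is $\overline P\setminus\{\omega\}$.

Agreements about different assets constrain disjoint sets of triples, so we can treat each asset $b$ separately. Form at most $\lambda^3$ candidates by choosing a member of $\mathcal L_b$ for each of the three actions. When $b=a$, include also each of these candidates with $\omega$ removed. Test each candidate against the agreements about $b$.

If some asset has no successful candidate, then $A$ has no model. Otherwise, by the argument above and Lemma 4.3, some model contains (respectively, omits) $\omega$ exactly when some successful candidate for $a$ does. This determines the answer.

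To list $\mathcal L_b$, start with $\{S_b\}$. For each $U\in\mathcal U_b$ in turn, add the intersections of $U$ with the sets already listed, and remove duplicates. This takes time $\lambda^2n^{O(1)}$. Once the circuits are built, each test takes time $n^{O(1)}$. This proves the time bound.

The bound on $\lambda$ is a weak form of an estimate of Schütt [1988]; here is a direct proof. The cardinalities of the sets in $\mathcal U_b$ sum to at most $n$, so at most $\sqrt n$ of these sets have more than $\sqrt n$ elements. Subfamilies consisting only of such sets give at most $2^{\sqrt n}$ intersections. Every other intersection is a subset of one of at most $n$ sets of cardinality at most $\sqrt n$. Hence $\lambda\le(n+1)2^{\sqrt n}$. ∎

**Proof of Lemma 4.6.** Let $o$ be a new subject, and put $S=\{o,v_1,\dots,v_m\}$. All agreements are about $a$, and each policy receives a new identifier. Define the policy sets

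$$
\begin{aligned}
has(v,\gamma)&=\mathsf{true}\longrightarrow(v\Longrightarrow\gamma),\\
reserve(\{\gamma_1,\dots,\gamma_j\})&=\mathsf{and}[o,\mathsf{not}[o]]\longmapsto\mathsf{and}[\gamma_1,\dots,\gamma_j],\\
some(ps_1,\dots,ps_j)&=\mathsf{and}[o,\mathsf{not}[ps_1],\dots,\mathsf{not}[ps_j]]\longrightarrow\alpha.
\end{aligned}
$$

In an agreement with user set $U$, they have the following meanings.

- If $v\in U$, then $has(v,\gamma)$ is equivalent to $\mathbf{Permitted}(v,\gamma,a)$.
- The policy set $reserve(B)$ is equivalent to $Only_{U,a}(B)$, since its prerequisite never holds.
- If $o\in U$, then $some(ps_1,\dots,ps_j)$ is equivalent to $[\![ps_1]\!]\vee\dots\vee[\![ps_j]\!]\vee\mathbf{Permitted}(o,\alpha,a)$.

Both constructions include the agreement $agr_0$ with user set $S\setminus\{o\}$ and policy set $reserve(\{\alpha\})$. It implies $\neg\mathbf{Permitted}(o,\alpha,a)$.

For (a), choose $\beta\in B'\setminus B$. For $1\le i\le m$, let $agr_i$ have user set $S\setminus\{v_i\}$ and policy set

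$$
some(reserve(B),reserve(B')).
$$

Associate the policy set $\widehat L=has(v_i,\alpha)$ with the literal $L=X_i$, and $\widehat L=has(v_i,\beta)$ with $L=\neg X_i$. Let $agr_\theta$ have user set $S$. Its policy set is the conjunction of $some(\widehat L_1,\dots,\widehat L_j)$ over the clauses $L_1\vee\dots\vee L_j$ of $\theta$. The set $A=\{agr_0,\dots,agr_m,agr_\theta\}$ has the stated form and size.

Let $P$ be a model of $A$. Since $(o,\alpha,a)\notin P$, the agreement $agr_i$ forbids $v_i$ all the actions in $B$ or all the actions in $B'$. So $P$ does not contain both $(v_i,\alpha,a)$ and $(v_i,\beta,a)$. By $agr_\theta$, each clause has a literal $L$ for which $\widehat L$ holds. If $L=X_i$, the induced assignment makes $L$ true by definition. If $L=\neg X_i$, then $(v_i,\beta,a)\in P$, so $(v_i,\alpha,a)\notin P$ and $L$ is again true. Thus the induced assignment satisfies $\theta$.

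Conversely, given a satisfying assignment, put

$$
P=\{(v_i,\alpha,a):X_i\text{ is true}\}\cup\{(v_i,\beta,a):X_i\text{ is false}\}.
$$

This set induces the assignment and satisfies $agr_0$ and $agr_\theta$. The only subject outside the user set of $agr_i$ that has a permission is $v_i$, and it has exactly one. If that permission is for $\alpha$, then $reserve(B')$ holds, because $\alpha\notin B'$. If it is for $\beta$, then $reserve(B)$ holds, because $\beta\notin B$. So $P$ satisfies every $agr_i$.

For (b), we use the clause gadget of Pucella and Weissman, placing all the clauses in one agreement so that $S$ is not repeated for each clause. Associate with the literal $X_i$ the prerequisite $\mathsf{not}[has(v_i,\alpha)]$, and with $\neg X_i$ the prerequisite $\mathsf{xor}[\mathsf{true},\mathsf{not}[has(v_i,\alpha)]]$. In an agreement with user set $S$, each of these holds exactly when its literal is false in the induced assignment.

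Let $agr'_\theta$ have user set $S$. Its policy set is the conjunction, over the clauses of $\theta$, of $\mathsf{and}[o,prq_1,\dots,prq_j]\longrightarrow\alpha$, where $prq_1,\dots,prq_j$ are the prerequisites associated with the literals of the clause. When $(o,\alpha,a)\notin P$, this agreement holds exactly when the assignment induced by $P$ satisfies $\theta$. Moreover, every assignment is induced by the set $\{(v_i,\alpha,a):X_i\text{ is true}\}$, which satisfies $agr_0$. Hence $\{agr_0,agr'_\theta\}$ encodes $\theta$, and it has the stated form and size. ∎
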